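\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Worst-Case Error of the Good-Turing Estimator via Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Good-Turing estimator predicts the total probability of the symbols absent from a sample. Skorski showed that its worst mean-squared error, for $n$ draws from an alphabet of size $m$, is given up to $O(n^{-2})$ by a program in two variables.

We give a short, self-contained proof of this theorem. Every distribution is mapped explicitly to a point at which the objective equals the leading coefficient of its error. The two constraints of the program are then two cases of Jensen's inequality.
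\end{abstract}

\section{Introduction}

\subsection{Background}

Take $n\geqslant 2$ independent draws from a distribution $p=(p_s)_{s\in S}$, where the alphabet $S$ is countable and has size $m\leqslant+\infty$. Write $f_s$ for the number of draws equal to $s$. The missing mass and its Good-Turing estimator~\cite{good} are
\begin{align}
M_0=\sum_s p_s\mathbb{I}(f_s=0),\qquad
\widehat{M}=\frac1n\sum_s\mathbb{I}(f_s=1).
\end{align}
The question is how large
\begin{align}
MSE(p)=\mathbf{E}\big[(\widehat{M}-M_0)^2\big]
\end{align}
can be as $p$ ranges over the set $\mathbb{P}(S)$ of distributions on $S$.

Throughout, sums run over the symbols with $p_s>0$. All constants in $O(\cdot)$ are absolute: they do not depend on $n$, $m$ or $p$.

\subsection{Related Work}

For $m=+\infty$, Rajaraman, Thangaraj and Suresh~\cite{rts} derived an exact formula for the MSE, and placed the leading constant of its supremum between $0.6080$ and $0.6179$. Acharya, Bao, Kang and Sun~\cite{abks} identified the constant as $0.608\ldots$, and Yi and You~\cite{yiyou} recently showed that no estimator achieves a smaller one. The last work also gives a short proof of the corresponding upper bound under Poisson sampling, from the inequality $(1+u-2a)\e^{-u}\leqslant \e^{-2a}$. That bound does not take the alphabet size into account.

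The theorem for general $m$ is due to Skorski~\cite{skorski}, whose proof is the only one we know. It starts from~\cite{rts}, estimates the second moment of the number of singletons, and Poissonizes the result. The Karush--Kuhn--Tucker (KKT) conditions and a study of the curves $(u^2+bu)\e^{-u}$ then show that a maximizer takes at most three non-zero values. The resulting six-variable program is relaxed, and is reduced to two variables by a second KKT argument that excludes double tangents. A rounding step and a limiting argument for $m=+\infty$ finish the proof.

Our tool comes from the literature on counting species. Harris~\cite{harris} weighted the points $np_s$ proportionally to $p_s\e^{-np_s}$ and bounded integrals against this measure through its moments. Chao~\cite{chao} used the same measure to bound the number of species from below. Its mean is the population analogue of Zelterman's estimator of a Poisson rate~\cite{zelterman}.

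\subsection{Our Contribution}

The statements below are those of~\cite{skorski}. Our contribution is the simpler proof.
\begin{itemize}
\item We observe that the mass and the mean of Harris's measure turn \emph{every} distribution into a feasible point of the two-variable program, with no loss in the objective. This replaces both KKT arguments, the study of curves, the six-variable program and the passage to $m=+\infty$.
\item The error terms need little work. One pointwise estimate takes the exact formula of~\cite{rts}, which we rederive, directly to its Poissonized form. The rounding, which follows~\cite{skorski}, is controlled by one derivative.
\end{itemize}

\section{Results}

\subsection{Poissonized Mean-Squared Error}

To leading order, the error depends on $p$ through two numbers in $(0,1]$,
\begin{align}
A\triangleq\sum_s p_s\e^{-np_s},\qquad
B\triangleq n\sum_s p_s^2\e^{-np_s}.
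\end{align}

\begin{theorem}[{\cite[Theorem 2]{skorski}}]\label{thm:poisson}
Put $F(p)\triangleq A+B-A^2$. Every distribution $p$ satisfies
\begin{align}
MSE(p)=\frac{F(p)}{n}+O(n^{-2}).
\end{align}
\end{theorem}

\subsection{Worst-Case Mean-Squared Error}

The main theorem is the following.

\begin{theorem}[{\cite[Theorem 3]{skorski}}]\label{thm:main}
Let $n\geqslant2$ and $2\leqslant m\leqslant+\infty$. Denote by $\alpha^*$ the value of the program
\begin{align}\label{eq:program}
\begin{aligned}
\max\quad&\alpha(w,c)=w(1+c)\e^{-c}-(w\e^{-c})^2\\
\mathrm{s.t.}\quad&0\leqslant w\leqslant1,\quad c\geqslant 0,\quad w\leqslant\frac mn c,
\end{aligned}
\end{align}
where the last constraint is void for $m=+\infty$. Then
\begin{align}\label{eq:main}
\sup_{p\in\mathbb{P}(S)}MSE(p)=\frac{\alpha^*}{n}+O(n^{-2}).
\end{align}
Moreover, let $(w,c)$ be any optimal point. Let $p^*$ spread the mass $w$ uniformly over
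\begin{align}
k=\max\{\lfloor wn/c-1\rfloor,1\}
\end{align}
symbols, and put the mass $1-w$ on one further symbol. Then $p^*\in\mathbb{P}(S)$ and $MSE(p^*)=\alpha^*/n+O(n^{-2})$.
\end{theorem}

For completeness we also recover the evaluation of $\alpha^*$. Here $W(2)=0.852\ldots$ is the root of $c\,\e^c=2$.

\begin{corollary}[{\cite[Corollary 1]{skorski}}]\label{cor:value}
With $b=m/n$,
\begin{align}
\alpha^*=\begin{cases}
\frac{W(2)^2+2W(2)}{4}=0.608\ldots& b\geqslant\frac{1}{W(2)},\\[2pt]
\max\limits_{0\leqslant c\leqslant 1/b}\alpha(bc,c)& b\leqslant\frac{1}{W(2)}.
\end{cases}
\end{align}
\end{corollary}

\section{Preliminaries}

We use Jensen's inequality in the following standard form.

\begin{lemma}[Jensen's Inequality]\label{lem:jensen}
Let countably many weights $q_s\geqslant0$ sum to $1$, and let the numbers $u_s>0$ have finite mean $c=\sum_s q_su_s$. If $\varphi\geqslant0$ is convex on $(0,+\infty)$, then $\varphi(c)\leqslant\sum_s q_s\varphi(u_s)$, where the right side may be infinite.
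\end{lemma}

We also need a routine comparison of powers with exponentials (with the convention $0^0=1$).

\begin{lemma}[Exponential Approximation]\label{lem:exp}
Uniformly in $x\in[0,1]$ and $n\geqslant2$,
\begin{align}
(1-x)^{n-1}+nx(1-x)^n&=(1+nx)\e^{-nx}+O(n^{-1}),\label{eq:diag}\\
(nx^2-1)(1-x)^{n-2}&=-\e^{-nx}+O(n^{-1}).\label{eq:offdiag}
\end{align}
\end{lemma}

\begin{proof}
On $[0,1]$ we have $\e^{-x}(1-x^2)\leqslant1-x\leqslant\e^{-x}$ and $\e^{2x}\leqslant1+7x$. Together with Bernoulli's inequality, these give for $j=0,1,2$
\begin{align*}
\e^{-nx}(1-nx^2)\leqslant(1-x)^{n-j}\leqslant\e^{-nx}(1+7x).
\end{align*}
So with $u=nx$, each of the three powers differs from $\e^{-u}$ by at most $(u^2+7u)\e^{-u}/n$. Both claims follow, because $nx^2=u^2/n$ and any fixed polynomial times $\e^{-u}$ is bounded for $u\geqslant0$.
\end{proof}

\section{Proofs}

\subsection{Proof of \Cref{thm:poisson}}

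As in~\cite{rts}, write $\widehat{M}-M_0=\sum_sD_s$ with
\begin{align*}
D_s=\tfrac1n\mathbb{I}(f_s=1)-p_s\mathbb{I}(f_s=0).
\end{align*}
Since $\sum_s|D_s|\leqslant2$, we may expand the square and take expectations term by term. The diagonal terms are
\begin{align*}
n\mathbf{E}[D_s^2]=p_s\big[(1-p_s)^{n-1}+np_s(1-p_s)^n\big].
\end{align*}
For $s\neq s'$ put $x=p_s+p_{s'}$. The four outcomes $(f_s,f_{s'})\in\{0,1\}^2$ give
\begin{align*}
n\mathbf{E}[D_sD_{s'}]
&=p_sp_{s'}\big[(n-1)(1-x)^{n-2}\\
&\qquad\qquad-2n(1-x)^{n-1}+n(1-x)^n\big]\\
&=p_sp_{s'}(nx^2-1)(1-x)^{n-2}.
\end{align*}
Now apply \eqref{eq:diag} and \eqref{eq:offdiag}, and sum. The weights $p_s$ add up to $1$ and the weights $p_sp_{s'}$ to at most $1$, so
\begin{align*}
n\,MSE(p)=A+B-\sum_{s\neq s'}p_sp_{s'}\e^{-n(p_s+p_{s'})}+O(n^{-1}).
\end{align*}
The last sum differs from $A^2$ by $\sum_sp_s^2\e^{-2np_s}\leqslant B/n\leqslant 1/n$. \qed

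\subsection{Proof of \Cref{thm:main}}

By \Cref{thm:poisson}, it is enough to show that $F(p)\leqslant\alpha^*$ for all $p\in\mathbb{P}(S)$, and that $p^*$ lies in $\mathbb{P}(S)$ and has $F(p^*)=\alpha^*+O(n^{-1})$.

\subsubsection{Every Distribution Gives a Feasible Point}

Given $p\in\mathbb{P}(S)$, define
\begin{align}\label{eq:map}
c=B/A,\qquad w=A\e^{c}.
\end{align}
Both numbers are positive, and
\begin{align*}
\alpha(w,c)=A(1+c)-A^2=F(p).
\end{align*}
The weights $q_s=p_s\e^{-np_s}/A$ sum to $1$, and under them the numbers $u_s=np_s$ have mean $c$. Apply \Cref{lem:jensen} to the convex functions $\e^u$ and $\e^u/u=\exp(u-\log u)$:
\begin{align}
w=A\e^c&\leqslant A\sum_sq_s\e^{u_s}=\sum_sp_s=1,\label{eq:mass}\\
\frac wc=A\frac{\e^c}{c}&\leqslant A\sum_sq_s\frac{\e^{u_s}}{u_s}=\sum_s\frac1n\leqslant\frac mn.\label{eq:size}
\end{align}
Hence $(w,c)$ is feasible for \eqref{eq:program}, and $F(p)\leqslant\alpha^*$.\footnote{Inequality \eqref{eq:mass} alone gives $F(p)\leqslant A(1-A-\log A)$. The maximum of this expression is the constant of~\cite{abks}, in the form quoted in~\cite{yiyou}. The alphabet size enters through \eqref{eq:size}, which holds for the same pair $(w,c)$.}

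\subsubsection{The Mixture Attains the Bound}

The program has an optimal point. Indeed, its feasible set is closed, the objective is continuous and tends to $0$ uniformly in $w$ as $c\to+\infty$, and $\alpha(w,1)>0$ for small $w>0$. Let $(w,c)$ now be any optimal point. Then $w>0$, as $\alpha^*>0$. Also $c>0$: for finite $m$ by the last constraint, and for $m=+\infty$ because $\alpha(w,0)\leqslant\frac14<\alpha(1,1)$.

Put $t=wn/c$, so that $0<t\leqslant m$. The integer $k=\max\{\lfloor t-1\rfloor,1\}$ satisfies $|k-t|\leqslant2$ and $k+1\leqslant m$. In particular, $p^*\in\mathbb{P}(S)$.

With $c'=wn/k$, the uniform part of $p^*$ contributes $w\e^{-c'}$ to $A$ and $wc'\e^{-c'}$ to $B$. The remaining symbol contributes at most $1/n$ to each, since $u\e^{-u}$ and $u^2\e^{-u}$ are at most $1$ for $u\geqslant0$. As $A\leqslant1$, it follows that
\begin{align*}
F(p^*)=g(k)+O(n^{-1}),\qquad g(x)\triangleq\alpha(w,wn/x).
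\end{align*}
Differentiating, and writing $u=wn/x$, we get
\begin{align*}
g'(x)=\frac{u^2\e^{-u}(u-2w\e^{-u})}{n}=O(n^{-1})
\end{align*}
uniformly in $x>0$. Since $g(t)=\alpha^*$ and $|k-t|\leqslant2$, we conclude that $F(p^*)=\alpha^*+O(n^{-1})$. \qed

\subsection{Proof of \Cref{cor:value}}

Moving from $(w,c)$ to $(w\e^{\epsilon},c+\epsilon)$ raises the objective by $\epsilon w\e^{-c}$. An optimal point has $w>0$, so it must satisfy $w=1$ or $w=bc$. On the line $w=1$ the objective has derivative $\e^{-c}(2\e^{-c}-c)$, which is positive for $c<W(2)$ and negative for $c>W(2)$.

For $m=+\infty$ the optimum is therefore $(1,W(2))$, and $\e^{-W(2)}=W(2)/2$ gives the stated value. This point remains feasible, hence optimal, whenever $b\geqslant1/W(2)$.

If $b\leqslant1/W(2)$, an optimal point with $w=1$ has $c\geqslant1/b\geqslant W(2)$, so $c=1/b$ by monotonicity. Thus every optimal point lies on the feasible segment $w=bc$, $0\leqslant c\leqslant1/b$. \qed

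\section{Conclusion}

The two-variable program of~\cite{skorski} arises from the change of variables \eqref{eq:map}. Its constraints express, through Jensen's inequality, that a distribution has total mass one and at most $m$ atoms. This yields the worst-case error of the Good-Turing estimator for finite and infinite alphabets at once.

\end{document}
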